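\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\textbf{A Short Proof of the Limit Theory for Nonseparable Sample Selection Models with Censored Selection Rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the functional central limit theorem, and its bootstrap counterpart, for the average structural function estimators of Fern\'andez-Val, van Vuuren and Vella (2018). The error in the estimated control function is an exact linear function of the first-stage logit score, with a coefficient that converges uniformly. One variance calculation then gives its effect on the later steps. The argument needs no limit theorem, smoothing or entropy bound for the first stage, and it replaces three derivatives of the first-stage coefficients by continuity. I also correct the covariance function in the original statement and make explicit the regularity that the original proof uses. Two examples show that the statement needs amending on both counts.
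\end{abstract}

\noindent\textbf{JEL-codes:} C14, C21, C24

\section{Introduction}

This paper revisits the large sample theory of the three-step estimator of Fern\'andez-Val, van Vuuren and Vella (2018), henceforth FVV. In their model an outcome, such as a wage, is seen only when a censored variable, such as hours of work, is positive. They estimate a control function by distribution regression, include it in a least squares regression, and average the fitted values to obtain the average structural function (ASF). Their main limit result, Theorem 5, is a functional central limit theorem (FCLT) and a bootstrap FCLT for the ASF in the selected population and on the treated.

The difficulty is that every observation receives its control from a different logit, and all the logits are fitted to the sample used in the later steps. FVV follow Chernozhukov et al.\ (2015), as do Chernozhukov et al.\ (2020). That strategy starts from the FCLT for distribution regression of Chernozhukov et al.\ (2013). It approximates the estimated control function, to within $o_\Pr(n^{-1/2})$, by a member of a smooth class and bounds the entropy of that class. It then proves a stochastic equicontinuity lemma and an expansion lemma for each later step.

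The proof given here replaces this chain with two observations. First, the logit first-order condition gives
\[
\wh V_i-V_i=(B_i+e_{ni})^\top s_n(C_i),\qquad \max_i|e_{ni}|\to_\Pr0,
\]
where $B_i$ is a bounded function of observation $i$ and $s_n(c)$ is the average score at the true coefficients. Because $e_{ni}$ multiplies the score, it needs no rate of convergence. It suffices that $|s_n(C_i)|$ be of order $n^{-1/2}$ \emph{on average} over $i$, which is a moment bound. Second, averaging the leading term over $i$ gives a double sum of fixed functions of the data, whose variance can be computed directly. The resulting lemma covers the second step, the third step and the bootstrap at once.

The tools are classical, and the contribution lies in showing that they suffice. The projection of a double sum is due to Hoeffding (1948), and Newey and McFadden (1994, Section 8) use it for two-step estimators with kernel first steps. The concavity argument is of the kind in Hjort and Pollard (1993), and the passage to uniformity in the treatment value follows Newey (1991).

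In method, the paper is closest to Chetverikov and Wilhelm (2023), who apply projection to regressions on marginal ranks. There the first step is itself a sample average. For conditional ranks estimated by distribution regression, Chernozhukov et al.\ (2024) note that the U-statistic structure is lost, and combine a first-stage FCLT with Hadamard differentiability. The display above shows that, in the present setting, the structure survives up to a negligible error.

The paper is also related to two other ways of avoiding entropy conditions. Van der Vaart and Wellner (2007, Theorem 2.3) do so by assuming an FCLT for the first step. Escanciano and Gazzei (2026) need no such FCLT and allow nonparametric first steps, but they change the estimator by debiasing and cross-fitting. Here the estimator is the one proposed by FVV.

Sections \ref{sec:model} and \ref{sec:id} recall the model and its identification. Section \ref{sec:est} describes the estimators and states the limit theory. Section \ref{sec:ex} explains, through two examples, the amendments to the original statement. The Appendix contains the proofs.

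\section{Model}\label{sec:model}

The outcome and selection equations are
\begin{align}
Y&=g(X,Z_1,\varepsilon)\quad\text{if }C>0,\label{eq:out}\\
C&=\max\{h(Z,\eta),0\}.\label{eq:sel}
\end{align}
The treatment $X$ and the covariates $Z_1$ are subvectors of $Z$. The functions $g$ and $h$ are unknown, and the unobservables $\varepsilon$ and $\eta$ may be dependent. Set $Y=0$ when $C=0$, so that an observation is $A=(Y,C,Z)$, with law $P$. The control function is $V=F_{C|Z}(C\mid Z)$.

\section{Identification of objects of interest}\label{sec:id}

This section gives the estimands their structural meaning. The argument is that of FVV, who build on Newey (2007) and Imbens and Newey (2009). It is included for completeness, and the limit theory does not use it.

\begin{assumption}[Control Function]\label{as:cf}
The pair $(\varepsilon,\eta)$ is independent of $Z$, the function $h(Z,\cdot)$ is almost surely strictly increasing, and $\eta$ is normalized to be uniform on $(0,1)$.
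\end{assumption}

The local ASF is $\mu(x,z_1,v)=\E[g(x,z_1,\varepsilon)\mid\eta=v]$.

\begin{theorem}[Identification of Local and Global Effects]\label{thm:id}
Let \eqref{eq:out}--\eqref{eq:sel} and Assumption \ref{as:cf} hold, and let $D\le1(C>0)$ be an indicator determined by $(C,Z)$ with $P(D=1)>0$. Whenever the left sides exist,
\begin{align*}
\E[Y\mid X,Z_1,V,C>0]&=\mu(X,Z_1,V)\quad\text{a.s. on }\{C>0\},\\
\E[g(x,Z_1,\varepsilon)\mid D=1]&=\E[\mu(x,Z_1,V)\mid D=1].
\end{align*}
\end{theorem}

The first equality identifies the local ASF on the support of the selected population. The second expresses the ASF of a selected group as an average of local ASFs.

\section{Estimation and inference}\label{sec:est}

Fix $\Cb=(0,\bar c]$ with $\bar c<\infty$, and let $T=1(C\in\Cb)$. Bars over other sets denote supports given $T=1$. Write $\En[q]=n^{-1}\sum_iq_i$ for a sample average. Each step below carries weights $\omega_i$, and the point estimators take $\omega_i=1$.

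\subsection{Step 1: Estimation of the control function}

Let $R=r(Z)$ be a vector of regressors of fixed dimension, $\Lambda$ the logistic distribution function and $\lambda$ its density. For $c\in\Cb$, let $\wh\pi(c)$ maximize
\[
L_c(\pi)=\En\big[\omega\{1(C\le c)\log\Lambda(R^\top\pi)+1(C>c)\log\Lambda(-R^\top\pi)\}\big].
\]
When $T_i=1$, the estimated control is $\wh V_i=\Lambda(R_i^\top\wh\pi(C_i))$.

\subsection{Step 2: Estimation of local objects}

Let $w(x,z_1,v)$ be a second vector of regressors of fixed dimension, and put $W=w(X,Z_1,V)$ and $W_x=w(x,Z_1,V)$. A hat on either vector means that $\wh V$ replaces $V$, and a dot means that $\partial_vw$ replaces $w$. The local ASF is estimated by $w(x,z_1,v)^\top\wh\beta$, where
\[
\wh\beta=\wh J^{-1}\En[\omega T\wh WY],\qquad \wh J=\En[\omega T\wh W\wh W^\top].
\]

\subsection{Step 3: Estimation of global effects}

Let $D=T$ or $D=T\,1(X=x_0)$, and suppose that $p=P(D=1)>0$. The estimand and its estimator are
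\[
\mu_D(x)=\E[W_x^\top\beta_0\mid D=1],\qquad
\wh\mu_D(x)=\En[\omega D\wh W_x]^\top\wh\beta\,/\,\En[\omega D],
\]
with $\beta_0$ as in Condition \ref{c:second} below. The first choice of $D$ gives the ASF $\mu_S(x)$ of FVV. The second gives their ASF on the treated, $\mu_S(x\mid x_0)$.

\subsection{Inference}

The bootstrap draw $\wh\mu_D^b$ is obtained by running all three steps with random weights. For random elements of $\ell^\infty(\Xb)$, the notation $\mathbb Z_n^b\rightsquigarrow_\Pr\mathbb Z$ means that
\[
\sup_\zeta|\E_\omega\zeta(\mathbb Z_n^b)-\E\zeta(\mathbb Z)|\to_\Pr0.
\]
Here $\E_\omega$ integrates over the weights given the data, and $\zeta$ ranges over the $1$-Lipschitz functions bounded by one.

\subsection{Asymptotic theory}

Let $H(\pi)=\E[\lambda(R^\top\pi)RR^\top]$ and $J=\E[TWW^\top]$.

\begin{condition}[Sampling and Bootstrap Weights]\label{c:samp}
The observations $A_1,\dots,A_n$ are i.i.d. The bootstrap weights are i.i.d., nonnegative and independent of the data. They have mean one, variance one and a finite moment of some order above two.
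\end{condition}

\begin{condition}[First Stage]\label{c:first}
For $c\in\Cb$, $F_{C|Z}(c\mid Z)=\Lambda(R^\top\pi_0(c))$, where $\pi_0$ is bounded and continuous. The vector $TR$ is bounded and $\E|R|^2<\infty$. The eigenvalues of $H(\pi_0(c))$ are bounded away from zero on $\Cb$.
\end{condition}

\begin{condition}[Second Stage]\label{c:second}
(a) $\E[Y\mid X,Z_1,V,T=1]=W^\top\beta_0$, $\E[TY^2]<\infty$, and $J$ is nonsingular. (b) For some $t_0>0$, on the set
\[
\mathcal N=\{(x,z_1,v+t):x\in\Xb,\ (z_1,v)\in\overline{\mathcal Z_1\mathcal V},\ |t|\le t_0\},
\]
$w$ and $\partial_vw$ are bounded, and $\partial_vw$ is uniformly continuous in $v$, uniformly in $(x,z_1)$. (c) $\Xb$ is compact and $w$ is Lipschitz in $x$, uniformly on $\mathcal N$.
\end{condition}

\begin{remark}[Comparison with the conditions of FVV]\label{rem:cond}
FVV also require three bounded derivatives of $\pi_0$ and a nonsingular asymptotic variance for $\wh\beta$. Neither is needed here. Conversely, the conditions above spell out three requirements on which their proof relies.

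(i) The regularity of $w$ must hold on $\mathcal N$, because the estimator evaluates $w$ at $(x,Z_{1i},\wh V_i)$. Their Lemmas 4--7 use it at such points.

(ii) Condition \ref{c:second}(c) is invoked in their Lemma 6 and in the proof of their Theorem 5. It is vacuous when only finitely many values of $x$ are considered. Section \ref{ss:lip} shows that uniform convergence can fail without it.

(iii) The logits use all observations, so $R$ needs a moment outside the trimmed sample. A second moment is assumed in the first-stage theory of Chernozhukov et al.\ (2013). It follows from the boundedness of $TR$ whenever $P(T=1\mid Z)>0$ a.s.
\end{remark}

The two lemmas below hold both for unit weights and for bootstrap weights, with probabilities taken over the data and the weights jointly. For $c\in\Cb$, define the score and its average,
\[
s(A,c)=R\{1(C\le c)-\Lambda(R^\top\pi_0(c))\},\qquad
s_n(c)=\frac1n\sum_{j=1}^n\omega_js(A_j,c).
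\]
On $\{T=1\}$, define the bounded vector $B=\lambda(R^\top\pi_0(C))\,H(\pi_0(C))^{-1}R$.

\begin{lemma}[First Stage]\label{lem:first}
Under Conditions \ref{c:samp} and \ref{c:first}, $\sup_{c\in\Cb}|s_n(c)|\to_\Pr0$. With probability approaching one, $\wh\pi(c)$ exists and is unique for every $c\in\Cb$, and
\[
\wh V_i-V_i=(B_i+e_{ni})^\top s_n(C_i)\quad\text{whenever }T_i=1,
\]
where $\max_{i:T_i=1}|e_{ni}|\to_\Pr0$.
\end{lemma}

The effect of the first stage on an average is described by the linear operator
\[
(\Gamma q)(a)=\E[Tq(A)\,B^\top s(a,C)],
\]
where $a$ is a fixed value of an observation and $\Gamma$ acts on vectors coordinatewise. If $Tq$ is integrable, then $\Gamma q=(\Gamma q)(A)$ is bounded by a multiple of $|R|$. It has mean zero because $\E s(A,c)=0$ for each $c\in\Cb$.

\begin{lemma}[Plug-in Averages]\label{lem:plug}
Let Conditions \ref{c:samp}--\ref{c:second} hold and put $M=1+|Y|$. Let $\phi_x(A,v)$ and $\dot\phi_x(A)$ be real functions such that, on $\{T=1\}$, for all $x,x'\in\Xb$ and $|t|\le t_0$,
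\begin{gather}
|\dot\phi_x|\le KM,\qquad
|\phi_x(A,V+t)-\phi_x(A,V)-t\dot\phi_x|\le M|t|\,m(|t|),\label{eq:v}\\
|\dot\phi_x-\dot\phi_{x'}|\le M\,m(|x-x'|),\label{eq:x}
\end{gather}
where $K$ is a constant and $m$ is a nondecreasing function with $m(0+)=0$. Then, uniformly in $x\in\Xb$,
\[
\En[\omega T\phi_x(A,\wh V)]=\En\big[\omega\{T\phi_x(A,V)+\Gamma\dot\phi_x\}\big]+o_\Pr(n^{-1/2}).
\]
Moreover, the process $x\mapsto\sqrt n\,\En[\Gamma\dot\phi_x]$ is asymptotically equicontinuous.
\end{lemma}

Applying this lemma to the normal equations of Step 2 and to the average in Step 3 gives the main result. With $U=Y-W^\top\beta_0$, define
\begin{align*}
f&=TWU+\Gamma(\dot WU-W\dot W^\top\beta_0),\\
\sigma_x&=\E[DW_x]^\top J^{-1}f+\Gamma(D\dot W_x^\top\beta_0),\\
\psi_x&=D\{W_x^\top\beta_0-\mu_D(x)\}+\sigma_x.
\end{align*}

\begin{theorem}[FCLT and Bootstrap FCLT for ASF]\label{thm:main}
Under Conditions \ref{c:samp}--\ref{c:second}, for either choice of $D$,
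\[
\sqrt{np}\,(\wh\mu_D-\mu_D)\rightsquigarrow\mathbb Z
\quad\text{and}\quad
\sqrt{np}\,(\wh\mu_D^b-\wh\mu_D)\rightsquigarrow_\Pr\mathbb Z
\quad\text{in }\ell^\infty(\Xb),
\]
where $\mathbb Z$ is a centered Gaussian process with continuous paths and
\[
\mathrm{Cov}[\mathbb Z(x),\mathbb Z(x')]=\E[\psi_x\psi_{x'}]/p.
\]
\end{theorem}

The proof also yields $\wh\beta-\beta_0=J^{-1}\En[\omega f]+o_\Pr(n^{-1/2})$. This is the expansion behind Lemma 3 and Corollary 2 of FVV, on the coefficients and the local ASF.

\begin{remark}[The covariance function]\label{rem:cov}
FVV print the covariance as that of $W_x^\top\beta_0+\sigma_x$ \emph{conditional on} $D=1$. This form agrees with Theorem \ref{thm:main} when $\sigma_x$ vanishes on $\{D=0\}$. In general it does not, since observations with $D=0$ enter the earlier steps; see Section \ref{ss:cov}. Their $\sigma_x$ also differs from the one above in two respects. It has $f_1+f_2$ in place of $f=-(f_1+f_2)$, in the notation of their appendix, and it keeps $T$ in place of $D$ for the treated. Their bootstrap inference does not use the covariance formula, and Theorem \ref{thm:main} confirms its validity.
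\end{remark}

\section{Two examples}\label{sec:ex}

In both examples $X$, $Z_1$, $\eta\sim U(0,1)$ and $\xi\sim N(0,1)$ are independent, $C=\max(\eta-1/4,0)$, $\bar c=1/2$ and $R=1$. Thus $T=1(1/4<\eta\le3/4)$ and $\wh V_i=F_n(C_i)$, where $F_n$ is the empirical distribution function of $C$. Both examples satisfy Conditions 1--3 as printed in FVV.

\subsection{The covariance is not conditional}\label{ss:cov}

Take $X$ binary, $w=v-1/2$ and $Y=\eta-1/2+\xi$ when $C>0$. Then $\beta_0=1$ and $\E[TW]=0$. For $D=T$, the two versions of $\sigma_x$ therefore coincide and equal
\[
\int_{1/4}^{3/4}\{1(\eta\le v)-v\}\,dv=
\begin{cases}
1/4,&\eta\le1/4,\\
1/2-\eta,&T=1,\\
-1/4,&\eta>3/4.
\end{cases}
\]
Hence $W\beta_0+\sigma_x=0$ on $\{T=1\}$, and both variances printed in FVV are zero. Theorem \ref{thm:main} gives $1/16$ for $D=T$, and a positive value for the treated.

The value $1/16$ can be checked directly. The trimmed observations have consecutive ranks, so
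\[
\wh\mu_T(x)=\wh\beta\,\{F_n(0)+F_n(1/2)-1+1/n\}/2.
\]
Since $\wh\beta\to_\Pr1$, the central limit theorem gives $\sqrt{n/2}\,\wh\mu_T(x)\rightsquigarrow N(0,1/16)$.

\subsection{Regularity in the treatment is needed}\label{ss:lip}

Take $X$ and $Z_1$ uniform on $[0,1]$ and $Y=W+\xi$ when $C>0$. Let $w(x,z_1,v)$ be the distance from $z_1/x$ to the nearest integer, with $w=0$ at $x=0$. Then $\mu_T(1/k)=1/4$ for every positive integer $k$. By Dirichlet's simultaneous approximation theorem, in any sample some $k$ brings all of $kZ_{11},\dots,kZ_{1n}$ as close to integers as desired. Thus $\inf_k|\wh\mu_T(1/k)|=0$, and $\sup_x|\wh\mu_T(x)-\mu_T(x)|\ge1/4$ whenever the estimator is defined.

\section{Conclusion}

The limit theory for the ASF estimators of FVV follows from the logit first-order condition, a variance calculation and textbook results for fixed functions of the data. The argument relies on the later steps being differentiable in the control function. It therefore does not cover a quantile regression second step, for which the approach of Chernozhukov et al.\ (2015) was designed.

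\appendix

\section{Proofs of Section \ref{sec:id}}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Let $\tilde\eta$ be uniform and independent of $(Z,\eta)$. On $\{C>0\}$, strict monotonicity gives
\[
V=\Pr\{h(Z,\tilde\eta)\le h(Z,\eta)\mid Z,\eta\}=\Pr(\tilde\eta\le\eta\mid\eta)=\eta.
\]
By independence, the law of $\varepsilon$ given $(Z,\eta)$ is its law given $\eta$. Hence, on $\{C>0\}$, $\E[Y\mid Z,\eta]=\mu(X,Z_1,V)$ and $\E[g(x,Z_1,\varepsilon)\mid Z,\eta]=\mu(x,Z_1,V)$. Since $X$, $Z_1$, $V$, $C$ and $D$ are functions of $(Z,\eta)$, both claims follow by iterated expectations.
\end{proof}

\section{Proofs of Section \ref{sec:est}}

\subsection{Notation and standard results}

The letter $K$ denotes a finite constant that may change from line to line, and $\Gn q=\sqrt n(\En[q]-\E[q])$. An expression with a factor $T$ is zero when $T=0$. A sequence of processes $Q_n$ on $\Xb$ is asymptotically equicontinuous if $\sup_{|x-x'|\le\delta_n}|Q_n(x)-Q_n(x')|\to_\Pr0$ for every sequence $\delta_n\downarrow0$.

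Three textbook results are used. Each is applied only to nonrandom functions indexed by a finite-dimensional parameter.

\begin{itemize}
\item[(R1)] \emph{Uniform law of large numbers} (Newey and McFadden, 1994, Lemma 2.4). Let $q_\theta$ be functions of an i.i.d.\ observation, with $\theta$ in a compact Euclidean set. Suppose that they have an integrable envelope and that, at each $\theta$, they are continuous in $\theta$ with probability one. Then $\E[q_\theta]$ is continuous and $\sup_\theta|\En[q_\theta]-\E[q_\theta]|\to_\Pr0$.

\item[(R2)] \emph{Weak convergence} (van der Vaart, 1998, Theorem 18.14, Lemma 18.15 and Example 19.7). Let $q_x$ be square integrable, with $x$ in a compact Euclidean set. If $x\mapsto\Gn q_x$ is asymptotically equicontinuous, it converges weakly to a centered Gaussian process with continuous paths and the covariance of $q_x$; in particular, $\{q_x\}$ is Donsker. Equicontinuity holds if $|q_x-q_{x'}|\le L(A)|x-x'|$ with $\E[L^2]<\infty$.

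\item[(R3)] \emph{Multipliers} (van der Vaart and Wellner, 1996, Theorems 2.9.2 and 2.9.6). Let $\{q_x\}$ be a Donsker class of mean-zero functions, and let the weights satisfy Condition \ref{c:samp}. Then $\sqrt n\,\En[(\omega-1)q_x]$ converges to the limit of $\Gn q_x$, both unconditionally and in the sense of $\rightsquigarrow_\Pr$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:first}}

The function $L_c$ is concave. Its gradient at $\pi_0(c)$ is $s_n(c)$, and its Hessian is $-H_n(\pi)$, where $H_n(\pi)=\En[\omega\lambda(R^\top\pi)RR^\top]$ does not involve $c$.

Let $\Pi$ be a closed ball containing every point within distance one of $\pi_0(\Cb)$. Apply (R1) on $[0,\bar c]\times\Pi$ to $\omega R\{1(C\le c)-\Lambda(R^\top\pi)\}$ and to $\omega\lambda(R^\top\pi)RR^\top$. The indicator is admissible because it is right-continuous at $c=0$ and because, $\pi_0$ being continuous, $C$ has no atom in $\Cb$. It follows that $H$ is uniformly continuous on $\Pi$ and
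\[
\sup_{c\in\Cb}|s_n(c)|\to_\Pr0,\qquad\sup_{\pi\in\Pi}|H_n(\pi)-H(\pi)|\to_\Pr0.
\]
So there are $\kappa>0$ and $\rho\in(0,1]$ such that, with probability approaching one, $H_n(\pi_0(c)+u)\ge\kappa I$ and $|s_n(c)|<\kappa\rho/2$ for all $c\in\Cb$ and $|u|\le\rho$. On this event, Taylor's theorem gives
\[
L_c(\pi_0(c)+u)-L_c(\pi_0(c))\le|s_n(c)|\,|u|-\kappa|u|^2/2,\qquad|u|\le\rho.
\]
The right side is negative when $|u|=\rho$. Since $L_c$ is concave, and strictly so on this ball, it has a unique maximizer $\wh\pi(c)=\pi_0(c)+u_c$, and $|u_c|\le2|s_n(c)|/\kappa$. The first-order condition reads
\[
s_n(c)=\bar H_cu_c,\qquad\bar H_c=\int_0^1H_n(\pi_0(c)+tu_c)\,dt\ge\kappa I.
\]
By the mean value theorem, when $T_i=1$,
\[
\wh V_i-V_i=\lambda(R_i^\top\tilde\pi_i)\,R_i^\top\bar H_{C_i}^{-1}s_n(C_i)
\]
for some $\tilde\pi_i$ between $\pi_0(C_i)$ and $\wh\pi(C_i)$. Since $\sup_c|u_c|\to_\Pr0$, also $\sup_c|\bar H_c^{-1}-H(\pi_0(c))^{-1}|\to_\Pr0$. As $\lambda$ is Lipschitz and $TR$ is bounded, the coefficient of $s_n(C_i)$ equals $B_i^\top+o_\Pr(1)$, uniformly in $i$. \qed

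\subsection{Proof of Lemma \ref{lem:plug}}

\noindent\emph{Step 1: the score is small on average.} Put
\[
N_n=\sqrt n\,\En\big[\omega TM|s_n(C)|\big]+\sqrt n\int TM|s_n(C)|\,dP,
\]
where the function $s_n$ is held fixed in the integral. For each $c\in\Cb$, $s_n(c)$ is an average of independent mean-zero terms bounded by $\omega_j|R_j|$, so $\E|s_n(c)|\le Kn^{-1/2}$. Conditioning on observation $i$ and separating the term $j=i$ gives in the same way
\[
T_i\,\E\big[|s_n(C_i)|\bigm|A_i,\omega_i\big]\le T_i\big(Kn^{-1/2}+\omega_i|R_i|/n\big).
\]
Since $\E[\omega^2]\,\E[TM|R|]<\infty$ by the Cauchy--Schwarz inequality, $\E N_n\le K$. Thus $N_n=O_\Pr(1)$.

\medskip\noindent\emph{Step 2: linearization.} Lemma \ref{lem:first} implies $\max_iT_i|\wh V_i-V_i|\to_\Pr0$. By that lemma and \eqref{eq:v}, with probability approaching one,
\[
T_i\big|\phi_x(A_i,\wh V_i)-\phi_x(A_i,V_i)-\dot\phi_x(A_i)B_i^\top s_n(C_i)\big|\le\epsilon_nT_iM_i|s_n(C_i)|,
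\]
where $\epsilon_n=o_\Pr(1)$ depends on neither $i$ nor $x$. The weighted average of the right side is at most $\epsilon_nN_n/\sqrt n=o_\Pr(n^{-1/2})$. It remains to show that $\sup_x|\Delta_n(x)|\to_\Pr0$, where
\begin{equation}\label{eq:Delta}
\Delta_n(x)=\sqrt n\,\En[\omega T\dot\phi_xB^\top s_n(C)]-\sqrt n\,\En[\omega\,\Gamma\dot\phi_x].
\end{equation}

\medskip\noindent\emph{Step 3: projection.} Fix $x$. Then $\Delta_n(x)=n^{-3/2}\sum_{i,j}k_{ij}$, where
\[
k_{ij}=\omega_j\big\{\omega_iT_i\dot\phi_x(A_i)B_i^\top s(A_j,C_i)-(\Gamma\dot\phi_x)(A_j)\big\}.
\]
The bound $|k_{ij}|\le K\omega_j|R_j|(1+\omega_iT_iM_i)$ shows that $\E|k_{11}|$ and $\E k_{12}^2$ are finite. Let $i\ne j$. Then $k_{ij}$ has mean zero given $(A_i,\omega_i)$, because the score has mean zero. It also has mean zero given $(A_j,\omega_j)$, by the definition of $\Gamma$. Two off-diagonal terms are therefore uncorrelated unless they involve the same pair of observations, and
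\[
\E|\Delta_n(x)|\le n^{-3/2}\big\{n\,\E|k_{11}|+(2n^2\,\E k_{12}^2)^{1/2}\big\}\to0.
\]

\medskip\noindent\emph{Step 4: uniformity.} By the definition of $\Gamma$,
\[
\En[\omega\,\Gamma\dot\phi_x]=\int T\dot\phi_xB^\top s_n(C)\,dP.
\]
Hence, by \eqref{eq:x}, each of the two terms in \eqref{eq:Delta} changes by at most $Km(|x-x'|)N_n$ when $x$ is replaced by $x'$. For the second term with unit weights, this is the asserted equicontinuity. For a finite $\delta$-net $\{x_l\}$ of $\Xb$, it gives
\[
\sup_x|\Delta_n(x)|\le\max_l|\Delta_n(x_l)|+Km(\delta)N_n.
\]
Let $n\to\infty$ and then $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Steps 1--3 apply to both kinds of weights.

\medskip\noindent\emph{Step 1: hypotheses of Lemma \ref{lem:plug}.} The lemma will be applied to the coordinates of
\[
w(X,Z_1,v)\{Y-w(X,Z_1,v)^\top\beta_0\}\qquad\text{and to}\qquad Dw(x,Z_1,v)^\top\beta_0,
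\]
with $\dot\phi_x$ the derivative at $v=V$. Both satisfy \eqref{eq:v}, by Condition \ref{c:second}(b) and the mean value theorem. The first does not depend on $x$. For the second, comparing derivatives with difference quotients and using Condition \ref{c:second}(c) gives
\[
|\dot\phi_x-\dot\phi_{x'}|\le2Mm(t)+K|x-x'|/t,\qquad0<t\le t_0.
\]
Taking $t=\min(t_0,|x-x'|^{1/2})$ yields \eqref{eq:x}, after enlarging $m$.

\medskip\noindent\emph{Step 2: the coefficients.} Lemma \ref{lem:first} and the boundedness of $\partial_vw$ imply $\max_i\sup_xT_i|\wh W_{xi}-W_{xi}|\to_\Pr0$. Together with (R1), this gives
\begin{equation}\label{eq:cons}
\wh J\to_\Pr J,\qquad\sup_x\big|\En[\omega D\wh W_x]-\E[DW_x]\big|\to_\Pr0.
\end{equation}
By Condition \ref{c:second}(a), $f$ has mean zero and finite variance, so $\En[\omega f]=O_\Pr(n^{-1/2})$. Lemma \ref{lem:plug} then yields
\begin{equation}\label{eq:beta}
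\wh\beta-\beta_0=\wh J^{-1}\En[\omega T\wh W(Y-\wh W^\top\beta_0)]=J^{-1}\En[\omega f]+o_\Pr(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the ASF.} By the definition of $\wh\mu_D$, and then by Lemma \ref{lem:plug}, \eqref{eq:cons} and \eqref{eq:beta},
\begin{align}
&\En[\omega D]\,\{\wh\mu_D(x)-\mu_D(x)\}\notag\\
&\qquad=\En\big[\omega D\{\wh W_x^\top\beta_0-\mu_D(x)\}\big]+\En[\omega D\wh W_x]^\top(\wh\beta-\beta_0)\notag\\
&\qquad=\En[\omega\psi_x]+o_\Pr(n^{-1/2}),\label{eq:lin}
\end{align}
uniformly in $x$.

\medskip\noindent\emph{Step 4: the limits.} Each $\psi_x$ has mean zero and finite variance. It is the sum of $\Gamma(D\dot W_x^\top\beta_0)$ and a function that is Lipschitz in $x$ with constant $K(1+|f|)$. The empirical processes of these two parts are asymptotically equicontinuous, by Lemma \ref{lem:plug} and (R2) respectively. By (R2), $\{\psi_x\}$ is Donsker and $p^{-1/2}\Gn\psi_x\rightsquigarrow\mathbb Z(x)$.

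With (R3), it follows that $\sup_x|\En[\omega\psi_x]|=O_\Pr(n^{-1/2})$ for both kinds of weights. So $\En[\omega D]$ may be replaced by its limit $p$ in \eqref{eq:lin}. Unit weights give the first claim. Subtracting the unweighted expansion from the weighted one gives
\[
\sqrt{np}\,\{\wh\mu_D^b(x)-\wh\mu_D(x)\}=p^{-1/2}\sqrt n\,\En[(\omega-1)\psi_x]+r_n(x),
\]
where $\|r_n\|_\infty\to_\Pr0$. By (R3), the leading term converges to $\mathbb Z$ in the sense of $\rightsquigarrow_\Pr$. The remainder changes each $\E_\omega\zeta$ by at most $\E_\omega\min(2,\|r_n\|_\infty)$, whose expectation tends to zero. This proves the second claim. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Chernozhukov, V., I. Fern\'andez-Val and A. Kowalski (2015). Quantile regression with censoring and endogeneity. \emph{Journal of Econometrics} 186, 201--221.

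Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren and F. Vella (2024). Conditional rank-rank regression. arXiv:2407.06387, revised September 2026.

Chernozhukov, V., I. Fern\'andez-Val and B. Melly (2013). Inference on counterfactual distributions. \emph{Econometrica} 81, 2205--2268.

Chernozhukov, V., I. Fern\'andez-Val, W. Newey, S. Stouli and F. Vella (2020). Semiparametric estimation of structural functions in nonseparable triangular models. \emph{Quantitative Economics} 11, 503--533.

Chetverikov, D. and D. Wilhelm (2023). Inference for rank-rank regressions. arXiv:2310.15512.

Escanciano, J. C. and G. Gazzei (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Fern\'andez-Val, I., A. van Vuuren and F. Vella (2018). Nonseparable sample selection models with censored selection rules. arXiv:1801.08961. Result numbers refer to the revised version, in which Theorem 5 is titled ``FCLT and Bootstrap FCLT for ASF''.

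Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.

Newey, W. K. (1991). Uniform convergence in probability and stochastic equicontinuity. \emph{Econometrica} 59, 1161--1167.

Newey, W. K. (2007). Nonparametric continuous/discrete choice models. \emph{International Economic Review} 48, 1429--1439.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, Vol.~4, 2111--2245.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

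van der Vaart, A. W. and J. A. Wellner (2007). Empirical processes indexed by estimated functions. \emph{IMS Lecture Notes--Monograph Series} 55, 234--252.

\endgroup

\end{document}
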